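# An Asymptotically Sharp Lower Bound and a Counterexample for Sequential Robust Controller Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chin, Manzie, Shames, Nešić and Rowe tune a controller by sampling candidates until a stopping rule is met. They assume that the copula of nominal and actual performance is within $\nu$ of a Gaussian copula, and aim for a failure probability of at most $\nu+\epsilon$. We study how many samples any algorithm returning a sampled candidate needs as $\epsilon\to0$, with the success rate of a random candidate and the Kendall correlation $\kappa$ fixed in $(0,1)$. For positive $\nu$ below a threshold, the minimax expected sample size is asymptotic to that of a fixed-size horse race designed with known parameters, and a two-stage algorithm attains it without knowing them. For $\nu=0$, the same holds if $\kappa>1/2$, while for $\kappa<1/2$ re-simulation gives a strict saving, by a factor of at most two. Finally, for every $\nu\in(0,1)$ and $\kappa\in(1/2,1)$, we construct a problem on which the guarantee claimed for the original algorithm is false: along a sequence of settings, its failure probability is at least $\nu+\epsilon^{\cot^2(\pi\kappa/2)+o(1)}$.

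*Key words:* Randomised algorithms; Robust control; Ordinal optimisation; Minimax lower bounds; Optional stopping.

## 1 Introduction

Randomised algorithms replace an intractable robust design problem by finitely many simulations [1]. The scenario approach bounds their number using convexity [2], and sequential methods let the data decide when to stop [3]. Ordinal optimisation (OO) ranks the candidates by a cheap indicator and keeps the winner. This *horse race* rule is known to be an optimal way of selecting from a given sample, under suitable conditions [4,5].

Chin et al. [6] combined these ideas for black-box controller tuning, using the Gaussian copula bounds of [5,7]. Their algorithm estimates the success rate of a random candidate and a rank correlation. It stops once these estimates indicate that the current winner is good enough. They bound its stopping time from above, which leaves open whether a different use of the simulations could do much better.

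There is reason to expect that it could. When the score distribution is known, stopping at a threshold beats a fixed sample size; this is classical in search theory [8] and underlies recent adaptive best-of-$N$ methods [9]. In the present problem the saving would be a factor that is unbounded as the correlation approaches one. On the other hand, unknown endpoints can remove such advantages. Kiefer [10] showed that a fixed sample size is minimax for estimating the range of a uniform distribution, and Samuels [11] studied minimax selection from an unknown uniform distribution.

Our lower bound builds on this last idea. The obstacle is that the copula assumption ties a candidate's simulated performance to its quantile, so simulations may reveal what the score conceals. Lower bounds for infinite-armed bandits [12,13] use alternative models which need not preserve a copula. We construct problems with exactly the same copula, and show that an algorithm cannot tell them from a model in which the best candidates have been deleted. As the tolerance $\epsilon$ tends to zero, the fixed-size horse race is then optimal, including the leading constant. This holds for every sufficiently small misspecification level $\nu>0$, and for $\nu=0$ when the Kendall correlation exceeds $1/2$. We also prove that the value $1/2$ cannot be lowered.

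The matching upper bound requires a change to the algorithm of [6], because its main guarantee [6, Theorem 4] is false as stated. The simulation of the current winner influences the decision to stop, and we show that this can favour bad controllers. Separating estimation from selection, in the spirit of Stein's two-stage procedure [14], restores the guarantee at no first-order cost.

Section 2 gives the model and two lemmas. The lower bound is Theorem 1 in Section 3. Section 4 contains the matching algorithm (Theorem 2) and the exceptional case (Theorem 3). The counterexample is Theorem 4 in Section 5.

## 2 Preliminaries

### 2.1 Notation

We write $\Phi$ for the standard Gaussian distribution function, $\Gamma$ for the gamma function and $\mathbb I$ for an indicator. The minimum of $n$ independent uniform $(0,1)$ variables is $U_{1:n}$, and $V$ is an exponential variable with mean one. The relation $a\sim b$ means $a/b\to1$. The letter $C$ denotes positive constants depending only on fixed parameters.

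### 2.2 Problem Setup

An *instance* consists of a distribution $\mathcal P_\theta$ of controllers, a distribution $\mathcal P_\psi$ of plants, a comparison function $\overline J(\theta)$, a performance function $J(\psi,\theta)$ and a threshold $J^*$. Lower values are better. Controller $\theta$ fails with probability
$$p(\theta)=\Pr\nolimits_\psi\big(J(\psi,\theta)>J^*\big).$$

An *algorithm* proceeds in rounds, and may be adaptive and randomised. In each round it takes one of two actions.

- It *draws* a new $\theta$ from $\mathcal P_\theta$, and observes $\overline J(\theta)$ and $J(\psi,\theta)$ for a fresh plant $\psi$.
- It *re-simulates* an earlier candidate $\theta$, and observes $J(\psi,\theta)$ for a fresh plant $\psi$.

After $\tau$ rounds it returns a drawn candidate $\theta^*$. Its *risk* is $\mathbb E[p(\theta^*)]$, the failure probability in [6, Problem 1].

### 2.3 Standing Assumptions

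For independent $\theta$ and $\psi$, let $\kappa$ be the Kendall correlation of $(\overline J(\theta),J(\psi,\theta))$, and put
$$\alpha=\Pr\big(J(\psi,\theta)\le J^*\big),\quad \rho=\sin\frac{\pi\kappa}2,\quad \sigma=\sqrt{1-\rho^2},\quad s=\frac{\rho^2}{\sigma^2}=\tan^2\frac{\pi\kappa}2 .$$
For positive $\kappa$, we have $s>1$ exactly when $\kappa>1/2$. The Gaussian copula with correlation $\rho$ has density $g(u,x)$ and conditional distribution function
$$G(x\mid u)=\Phi\left(\frac{\Phi^{-1}(x)-\rho\,\Phi^{-1}(u)}{\sigma}\right).$$
When $\rho=1$ there is no density, and $G(x\mid u)=\mathbb I_{\{u\le x\}}$. Apart from access to samples, the assumptions of [6] are as follows.

**Assumption 1.** The pair $(\overline J(\theta),J(\psi,\theta))$ has a continuous distribution, $\kappa>0$ and $\alpha>0$.

**Assumption 2.** For a given $\nu\in[0,1)$, the copula $(U,X)$ of this pair satisfies
$$\Pr(X\le x\mid U=u)\ge G(x\mid u)-\nu\qquad\text{for all }u,x\in(0,1).$$

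Let $\mathcal C_\nu$ be the class of instances satisfying both, and let $\mathcal C_\nu(\alpha,\rho)$ be the subclass with given parameters. When $\nu=0$ the copula is Gaussian, because both sides in Assumption 2 integrate over $u$ to $x$.

**Definition 1 (Minimax sample complexity).** An algorithm is *$(\nu,\epsilon)$-valid* if, on every instance of $\mathcal C_\nu$, it stops almost surely and has risk at most $\nu+\epsilon$. For fixed $\alpha,\rho$, define
$$T_\nu(\epsilon)=\inf_{(\nu,\epsilon)\text{-valid algorithms}}\ \sup_{\mathcal C_\nu(\alpha,\rho)}\mathbb E[\tau].$$

### 2.4 Ordinal Optimisation

A horse race of size $n$ draws $n$ candidates and returns the one with least $\overline J$. Define
$$f(u)=1-G(\alpha\mid u),\qquad h(n)=\mathbb E[f(U_{1:n})],\qquad \widetilde n_\epsilon(\alpha,\rho)=\min\{n:h(n)\le\epsilon\}.$$
By Assumption 2, the horse race has risk at most $\nu+h(n)$. For $\alpha,\rho\in(0,1]$, the quantity $h(n)$ decreases to zero in $n$ and is non-increasing in $\alpha$ and in $\rho$ [6, Theorem 1, Lemmas 1 and 2]. Hence $\widetilde n_\epsilon$ is finite and non-increasing in both parameters. These fixed-sample facts are unaffected by our counterexample.

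**Lemma 1 (Gaussian tail).** *Fix $\alpha,\rho\in(0,1)$.*

*(a) For each $v>0$, as $u\to0$, we have $f(vu)/f(u)\to v^s$, $f(u)=u^{s+o(1)}$ and $\|g(vu,\cdot)-g(u,\cdot)\|_1\to0$.*

*(b) Let $f_n$ be defined like $f$, with parameters $(\alpha_n,\rho_n)=(\alpha,\rho)+o(1/\log n)$. Then $f_n(v/n)/f(1/n)\to v^s$. Moreover, $f_n(U_{1:n})/f(1/n)$ converges in distribution to $V^s$, and its mean converges to $\Gamma(1+s)$.*

*(c) As $\epsilon\to0$, we have $\epsilon\sim\Gamma(1+s)f(1/\widetilde n_\epsilon)$ and*
$$\widetilde n_\epsilon\sim\frac{\Gamma(1+s)^{1/s}}{\Phi\big((\Phi^{-1}(\alpha)+\sigma\Phi^{-1}(\epsilon))/\rho\big)}=\epsilon^{-1/s+o(1)}.\tag{1}$$
*If $\epsilon'\sim\epsilon$ and $(\alpha',\rho')=(\alpha,\rho)+o(1/\log(1/\epsilon))$, then $\widetilde n_{\epsilon'}(\alpha',\rho')\sim\widetilde n_\epsilon(\alpha,\rho)$.*

**Proof.** See Appendix A. □

### 2.5 Copula Modelling

Both of our constructions alter the Gaussian copula among the best candidates. The next lemma allows this without changing $\kappa$, and therefore without changing the reference copula in Assumption 2.

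**Lemma 2 (Completion of a copula).** *Fix $\rho\in(0,1)$, $\eta\in(0,1]$ and a bounded probability density $m$ with compact support in $(0,1)$. There is $u_0=u_0(\rho,m,\eta)\in(0,1/3)$ with the following property. Let $\nu\in[0,1)$, and let $d(u,x)$ be measurable, with $0\le d\le g$ and $\bar d(u):=\int_0^1 d(u,x)\,dx\le\nu$. Then there is a copula density $c$ with Kendall correlation $\kappa$ such that*
$$c(u,x)=g(u,x)-d(u,x)+\bar d(u)m(x)\quad(u\le u_0),\qquad \|c(u,\cdot)-g(u,\cdot)\|_1\le\eta\nu\quad(u>u_0).$$
*In particular, $c$ satisfies Assumption 2.*

**Proof.** For $\nu=0$ take $c=g$. Otherwise let $I=[1/3,2/3]$. Let $\chi$ equal $1$ on the left half of $I$, $-1$ on its right half, and $0$ elsewhere. Put
$$e(x)=\int_0^{u_0}\big(\bar d(u)m(x)-d(u,x)\big)\,du .$$
Then $\int e=0$, $\|e\|_1\le2u_0\nu$ and $e\le u_0m$. For every real $t$, the function
$$c_t(u,x)=g(u,x)+\mathbb I_{\{u\le u_0\}}\big(\bar d(u)m(x)-d(u,x)\big)-3\,\mathbb I_{\{u\in I\}}e(x)+t\chi(u)\chi(x)$$
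has uniform marginals, and $\|c_0-g\|_1\le4u_0\nu$.

The Kendall correlation of a density $c$ is $\langle c,c\rangle$, for the symmetric bilinear form
$$\langle c,c'\rangle=\int \operatorname{sign}(u-u')\operatorname{sign}(x-x')\,c(u,x)\,c'(u',x')\,du\,dx\,du'\,dx' .$$
It satisfies $|\langle c,c'\rangle|\le\|c\|_1\|c'\|_1$. With $\Xi(u)=\int_0^u\chi\ge0$, we have
$$b:=\langle g,\chi\otimes\chi\rangle=4\int g(u,x)\,\Xi(u)\,\Xi(x)\,du\,dx>0 .$$
Expanding around $g$ gives
$$|\langle c_t,c_t\rangle-\kappa-2tb|\le8u_0\nu+(4u_0\nu+|t|)^2 .$$
If $(4+5/b)^2u_0<2$, then $\langle c_t,c_t\rangle-\kappa$ has opposite signs at $t=\pm5u_0\nu/b$. It therefore vanishes at some $t$ between them, and we take $c=c_t$.

For $u\notin I$, $c$ is non-negative and has the stated properties. For $u\in I$,
$$c(u,x)\ge g(u,x)-3u_0m(x)-(5u_0/b)\,\mathbb I_{\{x\in I\}},\qquad \|c(u,\cdot)-g(u,\cdot)\|_1\le(6+5/b)u_0\nu .$$
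Since $g$ is bounded away from zero on compact subsets of $(0,1)^2$, a sufficiently small $u_0$ gives the claim. □

## 3 Sample Complexity Lower Bound

The algorithms in the following theorem may know $\alpha$ and $\rho$.

**Theorem 1 (Lower bound).** *Fix $\alpha,\rho\in(0,1)$. There is $\nu_0(\alpha,\rho)>0$, which tends to $1$ as $\alpha\to0$ with $\rho$ fixed, such that the following holds. For each $\epsilon>0$, take any algorithm with risk at most $\nu+\epsilon$ throughout $\mathcal C_\nu(\alpha,\rho)$. Suppose that*

*(a) $0<\nu<\nu_0$; or*

*(b) $\nu=0$ and $\kappa>1/2$; or*

*(c) $\nu=0$ and the algorithms never re-simulate.*

*Then, as $\epsilon\to0$,*
$$\sup_{\mathcal C_\nu(\alpha,\rho)}\mathbb E[\tau]\ge(1-o(1))\,\widetilde n_\epsilon(\alpha,\rho).$$

**Proof.** Write $n=\widetilde n_\epsilon$. Suppose that the supremum is at most $tn$ along a sequence $\epsilon\to0$, for a constant $t>0$. We show that $t\ge1$.

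*Step 1: the base instance.* Let $m$ be uniform on $[a,(1+a)/2]$, where $a=\max\{\alpha,1/2\}$, and define
$$\nu_0=\sup_{\eta\in(0,1]}\frac{f(u_0(\rho,m,\eta))}{1+\eta}.$$
For $\alpha\le1/2$, the number $u_0$ does not depend on $\alpha$, and $f(u_0)\to1$ as $\alpha\to0$. Hence $\nu_0\to1$.

Choose $\eta$ with $(1+\eta)\nu<f(u_0)$, and apply Lemma 2 with
$$d(u,x)=\min\Big\{1,\frac{\nu}{1-f(u)}\Big\}\,g(u,x)\,\mathbb I_{\{x\le\alpha\}} .$$
The conditional failure probability $\bar p(u)=\int_\alpha^1c(u,x)\,dx$ equals $\min\{1,\nu+f(u)\}$ for $u\le u_0$. It is at least $f(u_0)-\eta\nu>\nu$ for $u>u_0$. So for all sufficiently small $w$,
$$\bar p(u)=\nu+f(u)\quad(u\le w),\qquad \bar p(u)\ge\nu+f(w)\quad(u>w).\tag{2}$$

A controller is a vector $\theta=(Z,S,F,P)$ with $S\le\alpha<F$. The plant $\psi$ is uniform on $(0,1)$, and
$$\overline J(\theta)=Z,\qquad J(\psi,\theta)=\begin{cases}F,&\psi\le P,\\ S,&\psi>P,\end{cases}\qquad J^*=\alpha .$$
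Thus $p(\theta)=P$. Only $\mathcal P_\theta$ will vary between our models.

In the base instance $\mathcal I_0$, draw $U$ uniformly and set $Z=U$ and $P=\bar p(U)$. Given $U$, draw $S$ and $F$ independently from $c(U,\cdot)$ conditioned on $(0,\alpha]$ and on $(\alpha,1)$ respectively. A conditional law on a null event is chosen arbitrarily. The pair $(\overline J,J)$ has density $c$, so $\mathcal I_0\in\mathcal C_\nu(\alpha,\rho)$.

*Step 2: deleting the best candidates.* Fix $0<v<M$ and a positive integer $L$. Let $w=M/n$, and call a candidate *elite* if $Z\le w$. Define the continuous, strictly increasing map
$$\zeta(u)=\begin{cases}v/n+(1-v/M)u,&u\le w,\\ u,&u>w.\end{cases}$$
In the *deleted model* $\mathcal Q$, candidates are generated as in $\mathcal I_0$, but from $\zeta(U)$ instead of $U$. This model has no candidates with $Z\le v/n$. It need not belong to $\mathcal C_\nu(\alpha,\rho)$, so we imitate it by an instance $\mathcal I_v$ which does.

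In $\mathcal I_v$, generate $(S,F)$ from $U$ as in $\mathcal I_0$, and set $Z=\zeta(U)$. If $\nu=0$, set $P=\bar p(U)$. If $\nu>0$, use independent randomisation to set
$$P=\begin{cases}\bar p(Z)&\text{with probability }\bar p(U)/\bar p(Z),\\0&\text{otherwise.}\end{cases}$$
The ratio is at most one by (2). In both cases $\mathbb E[P\mid U,S,F]=\bar p(U)$, so $(U,J)$ has density $c$. Since $\zeta$ is strictly increasing, $\mathcal I_v$ has copula $c$ and belongs to $\mathcal C_\nu(\alpha,\rho)$.

We claim that the first $Ln$ rounds under $\mathcal Q$ and $\mathcal I_v$ can be coupled to agree with probability $1-o(1)$. Use the same variables $U$, the same plants and the same internal randomness. The scores $Z$ then agree, and non-elite candidates can be taken identical. The first $Ln$ candidates contain $LM$ elite ones on average.

For an elite candidate with $U=yw$, where $y\in(0,1)$ is fixed, the ratio $Z/U$ does not depend on $n$. The two laws of $S$ are $g(U,\cdot)$ and $g(Z,\cdot)$, conditioned on events whose probabilities tend to one. Their total variation distance tends to zero by Lemma 1(a). By dominated convergence in $y$, we can make all the first $Ln$ values of $S$ agree with probability $1-o(1)$.

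- In case (a), both laws of $F$ for an elite candidate are within $f(w)/\nu$ of $m$ in total variation. The values of $P$ differ with probability at most $f(w)/\nu$. Hence the first $Ln$ candidates can be made to agree entirely with probability $1-o(1)$.
- In cases (b) and (c), elite candidates have $P\le f(w)$ in both models. When the values of $S$ agree, the observations agree until an elite candidate is simulated with $\psi\le f(w)$. In case (b) this has probability at most $Lnf(M/n)=n^{1-s+o(1)}\to0$. In case (c) it has probability at most $LMf(w)\to0$.

This proves the claim. Since $\mathbb E[\tau]\le tn$ on $\mathcal I_v$, it follows that
$$\mathbb E_{\mathcal Q}[\min\{\tau,Ln\}]\le(t+o(1))n.\tag{3}$$

*Step 3: change of measure.* Let $K$ be the number of elite candidates drawn in the first $\min\{\tau,Ln\}$ rounds. Under $\mathcal Q$ each draw is elite with probability $w$. By Wald's identity and (3),
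$$\mathbb E_{\mathcal Q}[K]\le Mt+o(1).$$
Let $A$ be the event that no candidate drawn in these rounds has $Z\le v/n$. Restricted to $\{Z>v/n\}$, the law of a candidate under $\mathcal I_0$ has a density with respect to its law under $\mathcal Q$. This density is $1-v/M$ for elite candidates and $1$ for the others. Summing over the possible numbers of draws, and then using Jensen's inequality,
$$\Pr\nolimits_{\mathcal I_0}(A)=\mathbb E_{\mathcal Q}\big[(1-v/M)^K\big]\ge(1-v/M)^{Mt+o(1)} .$$
On $A\cap\{\tau\le Ln\}$, the returned score $Z^*$ exceeds $v/n$. Markov's inequality gives $\Pr_{\mathcal I_0}(\tau>Ln)\le t/L$. The instance $\mathcal I_0$ does not depend on $v$, $M$ or $L$, so we may let $L,M\to\infty$ after taking the lower limit. This gives
$$\liminf\ \Pr\nolimits_{\mathcal I_0}(Z^*>v/n)\ge e^{-tv}\qquad\text{for every }v>0.\tag{4}$$

*Step 4: the risk.* On $\mathcal I_0$, put $Y=(p(\theta^*)-\nu)/f(1/n)$, which is non-negative by (2). If $v^s>y$, then (2) and Lemma 1(a) show that $Z^*>v/n$ implies $Y>y$ for large $n$. By (4) and Fatou's lemma,
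$$\liminf\ \mathbb E[Y]\ge\int_0^\infty e^{-ty^{1/s}}dy=\Gamma(1+s)\,t^{-s}.$$
The risk constraint and Lemma 1(c) give $\mathbb E[Y]\le\epsilon/f(1/n)\to\Gamma(1+s)$. Hence $t\ge1$. □

**Remark 1.** In case (a), the coupling matches entire candidates, and all models share $\overline J$, $J$ and $\mathcal P_\psi$. The same proof therefore bounds the number of *draws*, even if re-simulation is free and $p(\theta)$ is revealed for every drawn candidate. Also, $p(\theta)>\nu$ for every controller of $\mathcal I_0$, so a risk of $\nu$ or less is unattainable. Some restriction on $\nu$ is necessary, since for $\nu\ge1-\alpha$ the first candidate already has risk at most $\nu$.

A weaker bound covers the remaining cases with $\nu=0$.

**Corollary 1 (Counting bound).** *For fixed $\alpha,\rho\in(0,1)$ and $0\le\nu<\nu_0$,*
$$\liminf_{\epsilon\to0}\ T_\nu(\epsilon)/\widetilde n_\epsilon\ge\Gamma(2+s)^{-1/s}.$$

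**Proof.** Suppose $\mathbb E[\tau]\le tn$ on $\mathcal I_0$. The expected number of draws with $Z\le v/n$ is then at most $tv$, so (4) holds with $\max\{0,1-tv\}$ in place of $e^{-tv}$. Step 4 now gives $t^{-s}/(1+s)\le\Gamma(1+s)$. □

**Remark 2.** If the distribution of $\overline J(\theta)$ were known, one could draw until $U\le u$. This takes $1/u$ rounds on average and has risk at most $\nu+(1+o(1))f(u)/(1+s)$, which attains the counting bound. Theorem 1 is stronger by the factor $\Gamma(2+s)^{1/s}$, which grows like $s/e$ as $\rho\to1$.

## 4 Two-Stage Learning Algorithm

From the first $k$ draws, let $\widehat\alpha_k$ be the fraction with $J\le J^*$, and let
$$\widehat\kappa_k=\frac1{k(k-1)}\sum_{i\ne j}\operatorname{sign}\big((\overline J_i-\overline J_j)(J_i-J_j)\big).$$
Hoeffding's inequalities for means and U-statistics [15] give, for $k\ge2$ and $b>0$,
$$\Pr(|\widehat\alpha_k-\alpha|>b)\le2e^{-2kb^2},\qquad \Pr(|\widehat\kappa_k-\kappa|>b)\le2e^{-\lfloor k/2\rfloor b^2/2}\le2e^{-kb^2/6}.\tag{5}$$
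Put $b_k=6\sqrt{\log(k/\epsilon)/k}$.

**Algorithm 1** (Two-stage controller tuning). *Input:* $\epsilon\in(0,1)$.

1. Draw one candidate and set $k\gets1$.
2. Draw another candidate and set $k\gets k+1$.
3. If $\widehat\alpha_k>b_k$ and $\widehat\kappa_k>b_k$, set $N_k\gets\widetilde n_{\epsilon-\epsilon^2}\big(\widehat\alpha_k-b_k,\ \sin(\tfrac\pi2(\widehat\kappa_k-b_k))\big)$. Otherwise set $N_k\gets\infty$.
4. If $N_k>k^2$, go to step 2.
5. Return the winner of a horse race among $N_k$ **new** candidates.

**Theorem 2 (Matching upper bound).** *Algorithm 1 is $(\nu,\epsilon)$-valid for all $\nu\in[0,1)$ and $\epsilon\in(0,1)$. For fixed $\alpha,\rho\in(0,1)$, it satisfies $\mathbb E[\tau]\le(1+o(1))\widetilde n_\epsilon$ as $\epsilon\to0$, uniformly on $\mathcal C_\nu(\alpha,\rho)$. Consequently, in cases (a) and (b) of Theorem 1,*
$$T_\nu(\epsilon)\sim\widetilde n_\epsilon\sim\frac{\Gamma(1+s)^{1/s}}{\Phi\big((\Phi^{-1}(\alpha)+\sigma\Phi^{-1}(\epsilon))/\rho\big)} .$$

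**Proof.** Let $\mathcal B_k$ be the event that $|\widehat\alpha_k-\alpha|>b_k$ or $|\widehat\kappa_k-\kappa|>b_k$. By (5), $\Pr(\mathcal B_k)\le4(\epsilon/k)^6$, and these probabilities sum over $k\ge2$ to at most $\epsilon^6$. By the Borel–Cantelli lemma, the estimates converge almost surely. Then $N_k$ is eventually bounded, so the first stage ends at a finite time $K$.

If no $\mathcal B_k$ occurs, monotonicity gives $h(N_K)\le\epsilon-\epsilon^2$. The second stage uses independent candidates, so the risk is at most $\nu+\epsilon-\epsilon^2+\epsilon^6\le\nu+\epsilon$.

Now fix $\alpha,\rho\in(0,1)$ and write $n=\widetilde n_\epsilon$. Uniformly over $k\ge\sqrt n$, we have $b_k=o(1/\log(1/\epsilon))$. For these $k$, Lemma 1(c) gives $N_k=(1+o(1))n$ outside $\mathcal B_k$. In particular, for $k\ge2\sqrt n$ and small $\epsilon$, the event $K>k$ implies $\mathcal B_k$. Hence $\mathbb E[K]\le2\sqrt n+2$.

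Outside $\mathcal B_K$ we have $K^2\ge N_K\ge n$, and therefore $N_K=(1+o(1))n$. The contribution of $\mathcal B_K$ to $\mathbb E[N_K]$ is at most $\sum_kk^2\Pr(\mathcal B_k)\le1$. Since $\tau=K+N_K$, the bound follows. □

**Remark 3.** The second stage uses only $\overline J$. Thus Algorithm 1 needs only $O(\sqrt{\widetilde n_\epsilon})$ simulations on uncertain plants, on average.

### 4.1 Re-simulation under an Exact Gaussian Copula

The restriction $\kappa>1/2$ in Theorem 1(b) marks a real transition. Below it, $\widetilde n_\epsilon$ is much larger than $1/\epsilon$, so the winner's failure probability can be measured at negligible cost.

**Theorem 3 (The exceptional case).** *Fix $\alpha\in(0,1)$ and $\kappa\in(0,1/2)$. Then*
$$\frac12\le\Gamma(2+s)^{-1/s}\le\liminf_{\epsilon\to0}\frac{T_0(\epsilon)}{\widetilde n_\epsilon}\le\limsup_{\epsilon\to0}\frac{T_0(\epsilon)}{\widetilde n_\epsilon}<1 .$$

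**Proof.** Log-convexity of $\Gamma$ gives $\Gamma(2+s)\le2^s$ for $0<s\le1$. The second inequality is Corollary 1. The last is proved in Appendix B, using an algorithm that is tuned to $(\alpha,\rho)$ but valid on all of $\mathcal C_0$. □

## 5 Counterexample

We now show that selecting from the same candidates that determine the stopping time can invalidate the guarantee.

### 5.1 The Original Algorithm

Algorithm 2 of [6] has settings $\delta,\beta_1,\beta_2$ and an initial sample size $n_0$. After $k$ draws it computes
$$\underline\alpha_k=\widehat\alpha_k-\sqrt{\frac{\log(1/\beta_1)}{2k}},\qquad \underline\rho_k=\sin\Big(\frac\pi2\max\{0,\widehat\kappa_k\}\Big)-\pi\sqrt{\frac{\log(1/\beta_2)}{2\lfloor k/2\rfloor}} .$$
For $\omega\in(0,\pi/2)$, put $c_1=1/2-\omega/\pi$ and $c_2=\cot\omega/(\pi-2\omega)$. With $\ell=-\log\log2>0$, let
$$\mu_{k,\omega}=\sqrt{\frac{\log(kc_1)}{c_2}},\qquad \varsigma^2_{k,\omega}=\frac{\ell}{2c_2(\log(kc_1)+\ell)},$$
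$$r_k(a,\varrho)=\sup_{\omega\in\Omega_k}\frac{\Phi^{-1}(a)+\varrho\,\mu_{k,\omega}}{\sqrt{1-\varrho^2+\varrho^2\varsigma_{k,\omega}^2}}.\tag{6}$$
Here $\Omega_k=\{\omega:k\ge n^*(\omega)\}$, for certain finite numbers $n^*(\omega)\ge1/c_1$. Our argument holds for any choice of these numbers.

Write $R_k=r_k(\underline\alpha_k,\underline\rho_k)$. We set $R_k=-\infty$ when no stopping test is defined, namely when $k\le n_0$, $\Omega_k$ is empty, or a lower confidence bound is non-positive. The algorithm stops at the first $k$ with
$$R_k\ge q:=\Phi^{-1}(1-\delta).$$
It returns the *leader*, meaning the candidate with least $\overline J$ so far. The claim of [6, Theorem 4] is that its risk on $\mathcal C_\nu$ is at most $\nu+\epsilon$, where $\epsilon=\delta+\beta_1+\beta_2$.

**Lemma 3 (Stopping statistic).** *Fix $\alpha,\rho\in(0,1)$, put $\bar r_k=r_k(\alpha,\rho)$, and let $k\to\infty$.*

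*(a) We have $\bar r_k\sim\sqrt{2s\log k}$. For large $k$, $\bar r_k$ is non-decreasing and $\bar r_{2k}-\bar r_k\ge1/(C\sqrt{\log k})$.*

*(b) On any sequence of rectangles shrinking to $(\alpha,\rho)$, $r_k$ is eventually non-decreasing in each argument. Uniformly there, its difference quotients are $O(1)$ in the first argument and $(1+o(1))\sigma^{-3}\sqrt{2\log k}$ in the second.*

**Proof.** See Appendix C. □

### 5.2 System Description

Fix $\nu\in(0,1)$, $\kappa\in(1/2,1)$ and $0<\alpha\le10^{-4}\nu$. Let $m_1$ and $m_2$ be the uniform densities on $(\alpha,2\alpha)$ and $(1/2,3/4)$. Apply Lemma 2 with $m=(m_1+m_2)/2$, $d=\nu g$ and $\eta=1$, to obtain $u_0$ and $c$. Put $\nu'=\nu/(2-\nu)$.

A controller is $\theta=(U,\xi)$, where $U$ is uniform and $\xi$ is an independent Bernoulli variable with mean $\nu/2$. Set $\overline J(\theta)=U$ and $J^*=\alpha$. Let $\psi$ be uniform, and let $J(\cdot,\theta)$ be the quantile function of the density
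$$\begin{cases}m_1,&U\le u_0,\ \xi=1,\\ \nu'm_2+(1-\nu')g(U,\cdot),&U\le u_0,\ \xi=0,\\ c(U,\cdot),&U>u_0.\end{cases}$$
Averaging over $\xi$ shows that $(\overline J,J)$ has density $c$. Hence this instance belongs to $\mathcal C_\nu(\alpha,\rho)$, and $X=J$.

Among the best candidates, those with $\xi=1$ always fail, but only narrowly. Those with $\xi=0$ fail less often, but typically by a wide margin. For $U\le u_0$,
$$p(\theta)\ge\xi+(1-\xi)\nu',\tag{7}$$
and the right-hand side has mean exactly $\nu$. A wide failure of the leader lowers $\widehat\kappa_k$ and delays stopping. We show that this favours the controllers which always fail.

### 5.3 Failure of the Guarantee

**Theorem 4 (Counterexample).** *Fix $\nu\in(0,1)$, $\kappa\in(1/2,1)$, $0<\alpha\le10^{-4}\nu$ and $n_0\ge1$. There is a sequence of settings with $\epsilon=\delta+\beta_1+\beta_2\to0$ along which Algorithm 2 of [6], applied to the instance of Section 5.2, has risk at least*
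$$\nu+\epsilon^{\cot^2(\pi\kappa/2)+o(1)} .$$
*Since $\cot^2(\pi\kappa/2)<1$, this eventually exceeds $\nu+C\epsilon$ for every constant $C$.*

**Proof.** Let $n$ be a large integer, and set
$$\beta_1=\beta_2=n^{-s-2},\qquad q_1=\bar r_{2n},\qquad q_2=\bar r_{16n}.$$
Let $\mathcal R(q)$ be the risk with stopping threshold $q$. We bound its average over $[q_1,q_2]$, running all thresholds on one sample sequence $(U_i,X_i)_{i\ge1}$.

*Step 1: locating the stopping time.* Let $\mathcal G$ be the event that $\min_{i\le n}U_i\le u_0$ and that, for every $k\ge\log^2n$,
$$|\widehat\kappa_k-\kappa|\le k^{-1/5},\qquad \Big|\frac1k\sum_{i\le k}\mathbb I_{\{X_i\le x\}}-x\Big|\le k^{-1/5}\quad\text{for }x\in\{\alpha,2\alpha,1/2\}.$$
By the inequalities (5), applied at each of these three levels,
$$\Pr(\mathcal G^c)\le(1-u_0)^n+\sum_{k\ge\log^2n}8e^{-k^{3/5}/6}=O(n^{-3}).$$

The following bounds hold on $\mathcal G$. They remain true if any one $X_i$ is replaced by an arbitrary value, because this changes the estimates by $O(1/k)$.

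For $k\ge\log^2n$, we have $(\underline\alpha_k,\underline\rho_k)=(\alpha,\rho)+O(k^{-1/5})$. Lemma 3 gives $R_k=\bar r_k+O(k^{-1/5}\sqrt{\log k})$, and hence $\bar r_{\lfloor k/2\rfloor}<R_k<\bar r_{2k}$.

For $k<\log^2n$, both confidence widths are at least $1/(C\sqrt{\log n})$. Since $\mu_{k,\omega}\le\sqrt{2\log k}$, the numerator in (6) is at most $C\sqrt{\log\log n}$. The denominator is at least $1/(C\log^{1/4}n)$. Hence $R_k<q_1$.

Together these give
$$R_k<q_1\ \ (k\le n),\qquad R_{4n}>q_1,\qquad R_k<q_2\ \ (k\le8n),\qquad R_{32n}>q_2.\tag{8}$$
So for every $q\in[q_1,q_2]$, the algorithm stops in $(n,32n]$ and returns a candidate with $U\le u_0$.

*Step 2: isolating the bias.* For $i\le32n$, let $R_k^{i}(x)$ be the value of $R_k$ when $X_i$ is replaced by $x$. Let $H_i(x)$ be the length of the set of $q\in[q_1,q_2]$ for which candidate $i$ is then returned. By (7) and Step 1,
$$\int_{q_1}^{q_2}(\mathcal R(q)-\nu)\,dq\ \ge\ \sum_{i\le32n}\mathbb E\Big[\big(\xi_i+(1-\xi_i)\nu'-\nu\big)\,\mathbb I_{\{U_i\le u_0\}}H_i(X_i)\Big]-q_2\Pr(\mathcal G^c).$$
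The function $H_i(\cdot)$ depends only on $(U_j)_{j\ge1}$ and $(X_j)_{j\ne i}$. Conditioning on these, the $i$th term equals
$$\frac{\nu(1-\nu)}2\,\mathbb E\Big[\mathbb I_{\{U_i\le u_0\}}\int_0^1H_i(x)\big(m_1(x)-\nu'm_2(x)-(1-\nu')g(U_i,x)\big)\,dx\Big].\tag{9}$$

Let $\mathcal K_i$ be the interval of times in $(n,32n]$ at which $i$ is the leader. On $\mathcal G$, if $\mathcal K_i$ is empty then $H_i=0$; this includes the case $U_i>u_0$. Otherwise, by (8), $H_i(x)$ is the length of
$$[q_1,q_2]\cap\Big(\max_{k<i}R_k,\ \max_{k\in\mathcal K_i}R_k^i(x)\Big].\tag{10}$$
Only the right endpoint of the second interval depends on $x$.

For $k\in\mathcal K_i$, the score $U_i$ is the least of the first $k$. Raising $X_i$ therefore lowers $\widehat\kappa_k$ by $4/(k(k-1))$ for each other $X_j$, $j\le k$, that it passes. It lowers $\widehat\alpha_k$ by $0$ or $1/k$. By Lemma 3(b), $R^i_k$ and $H_i$ are non-increasing on $\mathcal G$. The integral in (9) is then at least
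$$H_i(2\alpha)-\nu'H_i(1/2)-(1-\nu')H_i(0).$$
Outside $\mathcal G$ it is at least $-q_2$. Since $\nu'\ge\nu/2$, we obtain
$$\int_{q_1}^{q_2}(\mathcal R(q)-\nu)\,dq\ \ge\ \frac{\nu(1-\nu)}2\,\mathbb E\Big[\mathbb I_{\mathcal G}\Big(\frac\nu2\Sigma_+-\Sigma_-\Big)\Big]-O(q_2n^{-2}),\tag{11}$$
where
$$\Sigma_+=\sum_{i\le32n}\big(H_i(2\alpha)-H_i(1/2)\big),\qquad \Sigma_-=\sum_{i\le32n}\big(H_i(0)-H_i(2\alpha)\big).$$
Every term in these sums is non-negative on $\mathcal G$.

*Step 3: comparing the two sums.* Put $\Delta=2\pi\sqrt{2\log n}/(\sigma^2n)$. The derivative of $\sin(\pi\kappa/2)$ in $\kappa$ is $\pi\sigma/2$. By Lemma 3(b) and the definition of $\mathcal G$, for $x<x'$ in $\{0,2\alpha,1/2\}$,
$$R_k^i(x)-R_k^i(x')=(x'-x+o(1))\,\frac nk\,\Delta,\tag{12}$$
uniformly on $\mathcal G$ and over $i$ and $k\in\mathcal K_i$. The change in $\widehat\alpha_k$ contributes only $O(1/n)=o(\Delta)$.

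By (10) and (12), each candidate that leads at some time in $(n,32n]$ contributes at most $3\alpha\Delta$ to $\Sigma_-$. A new leader appears at time $k$ with probability $1/k$, so the expected number of these candidates is at most $1+\log32<5$. Hence
$$\mathbb E[\mathbb I_{\mathcal G}\Sigma_-]\le15\alpha\Delta .$$

With probability $1/4-1/8=1/8$, the leader $i$ at time $n$ still leads at time $4n$ but not at time $8n$. On this event and $\mathcal G$, (8) and (10) give
$$H_i(x)=\max_{k\in\mathcal K_i}R_k^i(x)-q_1 .$$
All these $k$ are below $8n$, so (12) gives $H_i(2\alpha)-H_i(1/2)\ge\Delta/20$. Hence
$$\mathbb E[\mathbb I_{\mathcal G}\Sigma_+]\ge(1-o(1))\,\Delta/160 .$$

Since $\nu/320-15\alpha>0$, the right-hand side of (11) is at least $\Delta/C$. Also $0<q_2-q_1\le C\sqrt{\log n}$. Therefore some $q\in[q_1,q_2]$ has
$$\mathcal R(q)\ge\nu+\frac1{Cn}.$$
By Lemma 3(a), $q\sim\sqrt{2s\log n}$, so $\delta=1-\Phi(q)=n^{-s+o(1)}$. Thus $\epsilon=n^{-s+o(1)}$ and $1/(Cn)=\epsilon^{1/s+o(1)}$. □

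### 5.4 Discussion

The proof of [6, Theorem 4] applies a success probability for a fixed sample size at the data-dependent time $\tau$. That is the step which fails here. Repeated inspection of the confidence bounds is not the cause: in our example they hold simultaneously for all $k\le32n$, except with probability $64n^{-s-1}=o(\epsilon)$.

The violation is polynomially larger than $\epsilon$, but small in absolute terms. It does not contradict the diesel engine experiments of [6], and we make no claim about the validity of that algorithm when $\nu=0$ or $\kappa\le1/2$.

The correlation $0.9792$ estimated in those experiments corresponds to $\kappa\approx0.87$ and $s\approx23.3$. At this value, the constant in Theorem 1 is about eleven times that of the counting bound. This comparison is asymptotic, and does not determine the best sample size at the tolerance $0.05$ used there.

## 6 Conclusion

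Under the assumptions of [6], and as $\epsilon\to0$, the minimax cost of tuning by sampling is the horse race size (1), provided that $0<\nu<\nu_0$, or that $\nu=0$ and $\kappa>1/2$. In these cases adaptive stopping and re-simulation save nothing to first order, and learning the parameters costs nothing to first order. The original algorithm can miss its stated guarantee, whereas the two-stage algorithm always meets it. We have not determined the exact constant for $\nu=0$ and $\kappa\le1/2$, which lies between $1/2$ and $1$, nor the largest $\nu$ for which Theorem 1(a) holds.

## Appendix A. Proof of Lemma 1

Let $\lambda=\Phi'/\Phi$, so that $\lambda(z)\sim|z|$ as $z\to-\infty$. With $z=\Phi^{-1}(u)$, we have $f(u)=\Phi((\rho z-\Phi^{-1}(\alpha))/\sigma)$, and
$$\frac{d\log f}{d\log u}=\frac\rho\sigma\cdot\frac{\lambda\big((\rho z-\Phi^{-1}(\alpha))/\sigma\big)}{\lambda(z)}\ \longrightarrow\ s\qquad(u\to0).\tag{A.1}$$
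Integrating proves the first two statements of (a). Also $dz/d\log u=1/\lambda(z)\to0$, so $\Phi^{-1}(vu)-\Phi^{-1}(u)\to0$. Under the map $\Phi^{-1}$, the densities $g(vu,\cdot)$ and $g(u,\cdot)$ become Gaussian, with variance $\sigma^2$ and means whose difference tends to zero. This proves the third statement.

For (b), the arguments of $\Phi$ in $f_n(v/n)$ and $f(v/n)$ differ by $o(1/\sqrt{\log n})$, and $\lambda=O(\sqrt{\log n})$ between them. Hence $f_n(v/n)\sim f(v/n)\sim v^sf(1/n)$.

The derivative in (A.1) is bounded on $(0,1/2]$, and $f(1/2)$ is bounded away from zero. Both bounds are uniform for parameters near $(\alpha,\rho)$. Therefore
$$f_n(v/n)\le C(1+v)^Cf(1/n)\qquad(0<v<n).$$
The density of $nU_{1:n}$ is $(1-v/n)^{n-1}$ on $(0,n)$. It converges to $e^{-v}$ and is at most $e^{-v/2}$ for $n\ge2$. Dominated convergence completes (b).

For (c), part (b) gives $h(n)\sim\Gamma(1+s)f(1/n)$. Combining this with $h(\widetilde n_\epsilon)\le\epsilon<h(\widetilde n_\epsilon-1)$ gives $\epsilon\sim\Gamma(1+s)f(1/\widetilde n_\epsilon)$. By (a), $\widetilde n_\epsilon\sim\Gamma(1+s)^{1/s}/f^{-1}(\epsilon)$, which is (1). Finally, for fixed $t>0$, part (b) shows that $h(\lceil t\widetilde n_\epsilon\rceil)$, computed with parameters $(\alpha',\rho')$, is asymptotic to $t^{-s}\epsilon$. Taking $t$ on either side of one proves the last statement. □

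## Appendix B. Proof of the Strict Inequality in Theorem 3

We run two races, and size the second according to the quality of the first winner. Choosing a second batch from the first is also done in [9]. Here the gain must be uniform over all instances with the given copula, which we obtain by convexity.

*The procedure.* Fix a small $\eta>0$. For an integer $n$, put $\phi=f(1/n)$ and $j=\lceil\sqrt{n/\phi}\,\rceil$. Since $s<1$, we have $j=o(n)$ and $j\phi\to\infty$.

1. Run a horse race of size $n$, with winner $\theta_1$. Re-simulate it $j$ times, and let $\widehat Y_1$ be its failure frequency divided by $\phi$.
2. Run a new horse race of size $\lceil\eta n(\widehat Y_1+\eta)\rceil$, with winner $\theta_2$. Obtain $\widehat Y_2$ in the same way.
3. Return the winner with the smaller $\widehat Y_i$.

Consider any sequence of instances in $\mathcal C_0$ with parameters $(\alpha,\rho)+o(1/\log n)$, and let $f_n$ be as in Lemma 1(b). Write $\Gamma_s=\Gamma(1+s)$, $Y_i=p(\theta_i)/\phi$ and $W_i=f_n(U(\theta_i))/\phi$. Selection depends only on the scores, so
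$$\mathbb E[\widehat Y_1\mid W_1]=W_1,\qquad \mathbb E[\widehat Y_2\mid\widehat Y_1,W_2]=W_2.\tag{B.1}$$
In particular $\mathbb E[\widehat Y_1]\to\Gamma_s$, and the expected number of rounds is
$$n\big(1+\eta\Gamma_s+\eta^2+o(1)\big).\tag{B.2}$$

*The risk.* Both races have size at least $\eta^2n$, so $\mathbb E[Y_i]=O(1)$. Hence $\mathbb E|\widehat Y_i-Y_i|\le\sqrt{\mathbb E[Y_i]/(j\phi)}\to0$. By (B.1) and Jensen's inequality,
$$\text{risk}/\phi\le\mathbb E[\min\{\widehat Y_1,\widehat Y_2\}]+o(1)\le\mathbb E[\min\{\widehat Y_1,W_2\}]+o(1).$$
For uniform $U$, let $a_n(z)=n\Pr(f_n(U)\le z\phi)$. This tends to $z^{1/s}$ by Lemma 1(b). Given $\widehat Y_1=y$, the probability that $W_2>z$ is at most $e^{-\eta ya_n(z)}$. The conditional mean of $\min\{y,W_2\}$ is therefore at most $y-D_n(y)$, where
$$D_n(y)=\int_0^y\big(1-e^{-\eta ya_n(z)}\big)dz\ \longrightarrow\ D(y):=\int_0^y\big(1-e^{-\eta yz^{1/s}}\big)dz .$$
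The convergence is uniform on bounded sets. For $y\ge1$ we have $(y-1)(1-e^{-\eta ya_n(1)})\le D_n(y)\le y$, and likewise for $D$. Hence $\sup_y|D_n(y)-D(y)|/(1+y)\to0$, and
$$\text{risk}/\phi\le\Gamma_s-\mathbb E[D(\widehat Y_1)]+o(1).\tag{B.3}$$

*A convex minorant.* Let $\Lambda(y)=\frac s{1+s}y^{2+1/s}$. The variables $V^{1+s}$ and $V^s$ have strictly positive covariance, so
$$\mathbb E[\Lambda(V^s)]=\frac s{1+s}\mathbb E[V^{1+2s}]>\frac s{1+s}\mathbb E[V^{1+s}]\,\mathbb E[V^s]=s\Gamma_s^2 .$$
Let $\Lambda_B$ equal $\Lambda$ on $[0,B]$, continued along its tangent beyond $B$. It is convex. By monotone convergence we can fix $B$ and $a>\Gamma_s$, independently of $\eta$, such that $\mathbb E[\Lambda_B(V^s)]>sa\Gamma_s$.

Choose $B'$ with $\Lambda(B')/B'\ge\Lambda'(B)$. As $\eta\to0$, we have $D/(\eta\Lambda)\to1$ uniformly on $(0,B']$. Moreover,
$$\frac{D(y)}y=\int_0^1\big(1-e^{-\eta y^{1+1/s}x^{1/s}}\big)dx$$
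is increasing in $y$, while $\Lambda_B(y)/y\le\Lambda'(B)$. Hence $D\ge(1-o(1))\eta\Lambda_B$ uniformly on $[0,\infty)$ as $\eta\to0$.

By (B.1) and Jensen's inequality, $\mathbb E[\Lambda_B(\widehat Y_1)]\ge\mathbb E[\Lambda_B(W_1)]$. The lower limit of the latter is at least $\mathbb E[\Lambda_B(V^s)]$. So for all sufficiently small fixed $\eta$, (B.3) yields
$$\limsup_{n\to\infty}\ \text{risk}/\phi<\Gamma_s(1-sa\eta).$$

Take $n=\lceil(1-sa\eta)^{1/s}\widetilde n_\epsilon\rceil$. Lemma 1 gives $\Gamma_s(1-sa\eta)\phi\sim\epsilon$, so the risk is at most $\epsilon$ for small $\epsilon$. By (B.2), the cost divided by $\widetilde n_\epsilon$ tends to
$$(1-sa\eta)^{1/s}(1+\eta\Gamma_s+\eta^2)=1-(a-\Gamma_s)\eta+O(\eta^2),$$
which is less than one for small $\eta$. The sequence of instances was arbitrary, so both conclusions are uniform.

*Validity on all of $\mathcal C_0$.* First draw $k=\lceil\log^4(1/\epsilon)\rceil$ separate candidates. Then $k=o(\widetilde n_\epsilon)$ and $b_k=o(1/\log(1/\epsilon))$. If $\widehat\alpha_k$ and $\widehat\kappa_k$ are within $b_k$ of the design values $\alpha$ and $\kappa$, run the procedure above. Otherwise run Algorithm 1 with tolerance $\epsilon-\epsilon^2$.

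If the true parameters are within $2b_k$ of the design values, both branches have risk at most $\epsilon$. If not, the first branch has probability at most $\epsilon^6$ by (5), and the total risk is again at most $\epsilon$. On $\mathcal C_0(\alpha,\rho)$, the second branch has probability at most $\epsilon^6$ and expected cost $O(\widetilde n_\epsilon)$. The limiting cost is therefore unchanged. □

## Appendix C. Proof of Lemma 3

With $\vartheta=\pi/2-\omega$, we have $c_1=\vartheta/\pi<1/2$ and $c_2=\tan\vartheta/(2\vartheta)>1/2$. Hence
$$\mu_{k,\omega}\le\sqrt{2\log k},\qquad \varsigma_{k,\omega}^2\le\frac{\ell}{\mu_{k,\omega}^2/2+\ell}\le1 .$$
In particular, $\mu_{k,\omega}\varsigma_{k,\omega}^2$ is bounded. Every fixed $\omega$ eventually belongs to $\Omega_k$, and $c_2\to1/2$ as $\omega\to\pi/2$. Therefore
$$\mu_k^*:=\sup_{\omega\in\Omega_k}\mu_{k,\omega}\sim\sqrt{2\log k}.$$

Let $r_{k,\omega}$ be the ratio in (6). Fix a compact rectangle in $(0,1)^2$ with $(\alpha,\rho)$ in its interior. Uniformly on this rectangle and in $k$ and $\omega$,
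$$r_{k,\omega}=\frac{\varrho\,\mu_{k,\omega}}{\sqrt{1-\varrho^2}}+O(1),\qquad 0<\partial_ar_{k,\omega}\le C,\qquad \partial_\varrho r_{k,\omega}=\frac{\mu_{k,\omega}}{(1-\varrho^2)^{3/2}}+O(1).$$
The first estimate gives $\bar r_k\sim\sqrt{2s\log k}$. It also shows that, throughout the rectangle, the supremum in (6) may be restricted to
$$\Omega_k'=\{\omega\in\Omega_k:\mu_{k,\omega}\ge\mu_k^*-C\}.$$
Common bounds on difference quotients pass to a supremum, so the other two estimates prove (b).

For large $k$ and $\omega\in\Omega_k'$, the numerator of $r_{k,\omega}(\alpha,\rho)$ is positive. Increasing $k$ with $\omega$ fixed increases this numerator and decreases the denominator, which is at most one. Since the sets $\Omega_k$ increase, $\bar r_k$ is eventually non-decreasing. Finally, on $\Omega_k'$ we have $c_2\le\log k/\mu_{k,\omega}^2\le1$ for large $k$, so
$$r_{2k,\omega}(\alpha,\rho)-r_{k,\omega}(\alpha,\rho)\ge\frac{\rho\log2}{c_2(\mu_{2k,\omega}+\mu_{k,\omega})}\ge\frac1{C\sqrt{\log k}} .$$
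Taking the supremum over $\Omega_k'$ completes (a). □
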